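\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wkto}{\rightsquigarrow}

\begin{document}

\title[A Short Proof for Affinity Sets]{A Short Proof of the Covariance-Based Central Limit Theorem for Dependent Triangular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the affinity set central limit theorem of Chandrasekhar, Jackson, McCormick and Thiyageswaran. Each of the three assumptions enters through a one-line estimate, and one integration then bounds the characteristic function of the sum. Stein's equation, the regularity of its solutions and the auxiliary lemmas of the original proof are not needed. For scalars we obtain the theorem as stated, without two of its standing assumptions. For vectors the literal statement is false, and we give a bounded counterexample. The same proof yields the vector conclusion when the assumptions hold for every weighting of the coordinates and the normalizing matrix is well conditioned. Both provisos are automatic for scalars, and neither can be omitted for vectors.

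\noindent{\bf Keywords:} Central limit theorem, affinity sets, characteristic functions
\end{abstract}

\maketitle

\section{Introduction}

Estimators built from network or spatial data are often sums in which no two terms are independent. \citet{CJMT}, henceforth CJMT, give conditions under which such a sum is asymptotically normal. They attach to each variable an \emph{affinity set}, meant to hold the variables on which it depends strongly, and they restrict three aggregate measures of dependence. Their Theorem 1 extends a scalar result of \citet{CJ} and has since been used in inference with spillovers \citep{Park}. We show that it has a very short proof.

The existing proofs known to us use the method of \citet{Stein}, surveyed by \citet{Ross}. For each Lipschitz function $h$, one solves
\[
f'(x)-xf(x)=h(x)-\E[h(G)],\qquad G\sim\Nrm(0,1),
\]
and proves uniform bounds on $f$, $f'$ and $f''$. One then estimates $\E[f'(W)-Wf(W)]$ for the normalized sum $W$. CJMT quote the bounds on $f$, use two further lemmas of \citet{CJ} for the dependence outside affinity sets, and finish with the Cram\'er--Wold device. The scalar case can also be deduced from Theorem 2.1 of \citet{CR}, which again rests on solving Stein's equation.

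We draw instead on a literature that works with characteristic functions. The idea of bounding $\varphi'(t)+t\varphi(t)$ and integrating is due to \citet{Tikhomirov}. The splitting into three errors that we use is the one that \citet{Bolthausen} introduced for mixing random fields. He completes the argument with a separate lemma that uses a second moment bound and tightness, which direct integration makes unnecessary. The same expansion is the first step of \citet[equation (8)]{ER}, who build on \citet{Rollin}. They aim at Kolmogorov bounds, and go on to use exact independence and a second layer of neighborhoods. Our handling of the outside terms is the conditioning step of \citet{CJ}, which takes one line for an exponential. None of these devices is ours. Our contribution is to show that a small part of each suffices for this theorem, and to correct its vector form.

To preview the argument, let $S^n\in\R^p$ be the centered sum and let $\Omega_n$ be the total covariance within affinity sets. Weight the coordinates by $c\in\R^p$. The conditions concern three quantities:
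\begin{enumerate}
\item $\Delta_1(c)$, a sum of third moments within affinity sets;
\item $\Delta_2(c)$, a sum of covariances of products across affinity sets;
\item $\Delta_3(c)$, a sum of conditional covariances with the variables outside affinity sets.
\end{enumerate}
We show that whenever $c^\top\Omega_nc\ge0$,
\begin{equation}\label{eq:key}
\Bigl|\E\bigl[e^{\ii c^\top S^n}\bigr]-e^{-c^\top\Omega_nc/2}\Bigr|
\le \tfrac16\Delta_1(c)+\tfrac12\Delta_2(c)^{1/2}+\tfrac12\Delta_3(c).
\end{equation}
L\'evy's continuity theorem then gives asymptotic normality.

This route is simpler in three respects. First, the only analytic inputs to \eqref{eq:key} are the inequalities $|e^{\ii x}-1|\le|x|$ and $|e^{\ii x}-1-\ii x|\le x^2/2$, and the fundamental theorem of calculus. Second, no probability metric, class of test functions or preliminary bound on the variance of $S^n$ is involved. Third, the computation is the same in every dimension. We do not recover the Wasserstein bound that Stein's method gives along the way, but that bound is not part of the theorem.

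One qualification is unavoidable. CJMT state their assumptions only for the vector of ones, $c=1_p$, and measure them against the Frobenius norm $\|\Omega_n\|_F$. For $p=1$ we prove exactly that statement. For $p\ge2$ it is false, even for bounded variables with $\Omega_n=\var(S^n)=nI_{p\times p}$. We therefore prove the vector conclusion under the hypotheses that their Cram\'er--Wold argument calls for, and show by example that both changes are needed.

Section~\ref{sec:theorem} states the results. Section~\ref{sec:models} gives the counterexample and checks the corrected conditions for dependency graphs. Section~\ref{sec:discussion} concludes. The complete proofs are in the Appendix.

\section{The Theorem}\label{sec:theorem}

Fix $p\ge1$. For each $n$, let $X_1^n,\dots,X_n^n$ be square integrable random vectors in $\R^p$. Put $Z_j=X_j^n-\E[X_j^n]$ and $S^n=\sum_{j=1}^nZ_j$. The letters $a,b$ denote pairs $(j,d)$ of an observation and a coordinate, so that $Z_a=Z_{j,d}$ is a scalar. We mostly leave $n$ out of the notation.

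\subsection{Affinity Sets}
Each pair $a$ is assigned a deterministic set of pairs $\A_a$ that contains $a$. The $p\times p$ matrix $\Omega_n$, assumed nonzero, has entries
\[
\Omega_{n,dd'}=\sum_{j=1}^n\ \sum_{k:\,(k,d')\in\A_{(j,d)}}\cov(Z_{j,d},Z_{k,d'}).
\]
Let $\lambda_n=\min_{\|c\|=1}c^\top\Omega_nc$. If membership in affinity sets is not mutual, $\Omega_n$ need not be symmetric. In that case $\Omega_n^{-1/2}$ denotes the inverse square root of $(\Omega_n+\Omega_n^\top)/2$. A remark in the Appendix shows that the principal square root would serve equally well in Theorem~\ref{clt}.

For weights $c\in\R^p$, define
\[
U_{(j,d)}=c_dZ_{j,d},\qquad
Y_a=\sum_{b\in\A_a}U_b,\qquad
R_a=\sum_{b\notin\A_a}U_b,\qquad
T=\sum_aU_aY_a .
\]
Directly from the definitions,
\begin{equation}\label{eq:basic}
c^\top S^n=\sum_bU_b=Y_a+R_a\ \text{ for every }a,
\qquad \E[T]=c^\top\Omega_nc .
\end{equation}

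\subsection{The Central Limit Theorem}
We state the assumptions at a fixed $c$. The first limits the size of the sums over affinity sets.

\begin{assumption}[Within affinity sets]\label{one}
\[
\Delta_1(c):=\sum_a\E\bigl[|U_a|Y_a^2\bigr]
=\sum_a\sum_{b,b'\in\A_a}\E\bigl[|U_a|U_bU_{b'}\bigr]
=o\bigl(\|\Omega_n\|_F^{3/2}\bigr).
\]
\end{assumption}

The second says that $T$ stays close to its mean.

\begin{assumption}[Across affinity sets]\label{two}
\[
\Delta_2(c):=\var(T)
=\sum_{a,a'}\ \sum_{b\in\A_a,\,b'\in\A_{a'}}\cov(U_aU_b,U_{a'}U_{b'})
=o\bigl(\|\Omega_n\|_F^{2}\bigr).
\]
\end{assumption}

The third says that the outside sum $R_a$ is of little use in predicting $U_a$.

\begin{assumption}[Outside affinity sets]\label{three}
\[
\Delta_3(c):=\sum_a\E\bigl|R_a\,\E[U_a\mid R_a]\bigr|
=o\bigl(\|\Omega_n\|_F\bigr).
\]
\end{assumption}

We use only the defining expressions, which always make sense in $[0,\infty]$. The expanded sums agree with them whenever their terms are finite. They show that Assumptions \ref{one}--\ref{three} at $c=1_p$ are exactly Assumptions 1--3 of CJMT. Note also that for real $t\neq0$,
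\begin{equation}\label{eq:hom}
\Delta_1(tc)=|t|^3\Delta_1(c),\qquad
\Delta_2(tc)=t^4\Delta_2(c),\qquad
\Delta_3(tc)=t^2\Delta_3(c).
\end{equation}

\begin{theorem}\label{clt}\leavevmode
\begin{itemize}
\item[(a)] If Assumptions \ref{one}--\ref{three} hold at $c$ and $\liminf_n c^\top\Omega_nc/\|\Omega_n\|_F>0$, then
\[
(c^\top\Omega_nc)^{-1/2}\,c^\top S^n\wkto\Nrm(0,1).
\]
\item[(b)] If Assumptions \ref{one}--\ref{three} hold at every $c$ and $\liminf_n\lambda_n/\|\Omega_n\|_F>0$, then
\[
\Omega_n^{-1/2}S^n\wkto\Nrm(0,I_{p\times p}).
\]
\end{itemize}
\end{theorem}

For $p=1$, this is Theorem 1 of CJMT with no added hypothesis. By \eqref{eq:hom}, the assumptions at $c=1$ imply those at every $c$. Moreover,
\[
0\le\var(S^n)\le\Omega_n+\Delta_3(1)=\Omega_n+o(|\Omega_n|),
\]
so $\lambda_n/\|\Omega_n\|_F=\Omega_n/|\Omega_n|=1$ for large $n$. CJMT also assume throughout that $\|\Omega_n\|_F\to\infty$ and that $\E|Z_a|^3/(\E Z_a^2)^{3/2}$ is bounded. We need neither.

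For $p\ge2$, part (a) with $c=1_p$ says what the original assumptions give: the sum of the coordinates is asymptotically normal, provided that it is not degenerate. Part (b) gives the joint limit. On the role of eigenvalue conditions in Cram\'er--Wold arguments with varying normalizations, see \citet{BPW}.

The bound \eqref{eq:key} also yields a version that involves no weights and lets the coordinates grow at different rates. Let $e_1,\dots,e_p$ be the standard basis, and keep the coordinates apart by setting
\[
\mathbf Y_a=\sum_{(k,d')\in\A_a}Z_{k,d'}\,e_{d'},\qquad
\mathbf R_a=S^n-\mathbf Y_a,\qquad
\mathbf T=\sum_{(j,d)}Z_{j,d}\,e_d\mathbf Y_{(j,d)}^\top .
\]

\begin{corollary}\label{cor}
Suppose that $\lambda_n>0$ and
\begin{itemize}
\item[(i)] $\sum_a\E\bigl[|Z_a|\,\|\mathbf Y_a\|^2\bigr]=o(\lambda_n^{3/2})$,
\item[(ii)] $\E\|\mathbf T-\Omega_n\|_F^2=o(\lambda_n^2)$,
\item[(iii)] $\sum_a\E\bigl\|\mathbf R_a\,\E[Z_a\mid\mathbf R_a]\bigr\|=o(\lambda_n)$.
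\end{itemize}
Then $\Omega_n^{-1/2}S^n\wkto\Nrm(0,I_{p\times p})$.
\end{corollary}

For $p=1$, conditions (i)--(iii) are once more the three assumptions of CJMT.

\section{Models of Dependence}\label{sec:models}

Our first model shows that neither proviso in Theorem~\ref{clt}(b) can be omitted. The second shows that the corrected conditions can be checked by the usual counting. Neither model is used in the proofs.

\subsection{A Common Scale Shock}

\subsubsection{Environment}
Let $p\ge2$, and let $q_1=1_p/\sqrt p,\ q_2,\dots,q_p$ be an orthonormal basis. Take independent uniform signs $\xi_{jk}\in\{-1,1\}$, and an independent variable $B$ equal to $0$ or $\sqrt2$ with probability $1/2$ each. Thus $\E[B^2]=\var(B^2)=1$. For $0<\epsilon_n\le1$, set
\[
Z_j=\xi_{j1}q_1+\epsilon_nB\sum_{k=2}^p\xi_{jk}q_k,
\qquad \A_{(j,d)}=\{j\}\times\{1,\dots,p\}.
\]
The entries are centered and uniformly bounded, with variances at least $1/p$, and
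\[
\Omega_n=\var(S^n)=n\,q_1q_1^\top+n\epsilon_n^2\,(I_{p\times p}-q_1q_1^\top).
\]
So $n\le\|\Omega_n\|_F\le n\sqrt p$, and the standing assumptions of CJMT hold. However,
\[
q_2^\top\Omega_n^{-1/2}S^n=\frac{B}{\sqrt n}\sum_{j=1}^n\xi_{j2}
\]
is zero with probability at least $1/2$. Hence $\Omega_n^{-1/2}S^n$ does not converge to $\Nrm(0,I_{p\times p})$, whatever the choice of $\epsilon_n$.

\subsubsection{Implications for Theorem \ref{clt}}
Fix $c$, and let $c_\perp$ be its component orthogonal to $1_p$. Since $Y_{(j,d)}=c^\top Z_j$ is bounded, $\Delta_1(c)=O(n)$. Since $Z_j$ has mean zero given $B$ and the signs of all other observations, $\Delta_3(c)=0$. Given $B$, the terms of $T=\sum_j(c^\top Z_j)^2$ are independent and bounded, each with mean $(c^\top q_1)^2+\epsilon_n^2B^2\|c_\perp\|^2$. The law of total variance gives
\[
\Delta_2(c)=n^2\epsilon_n^4\|c_\perp\|^4+O(n).
\]
So Assumptions \ref{one}--\ref{three} hold at $c$ if and only if $\epsilon_n\|c_\perp\|\to0$.

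First take $\epsilon_n=1$. Then $\Omega_n=nI_{p\times p}$ and the assumptions hold at $1_p$. This contradicts the literal statement of Theorem 1 of CJMT for every $p\ge2$. In fact, $c^\top S^n/\sqrt n$ converges to an equal mixture of $\Nrm(0,(c^\top q_1)^2)$ and $\Nrm(0,(c^\top q_1)^2+2\|c_\perp\|^2)$, which is normal only if $c_\perp=0$. The original assumptions therefore guarantee normality in no direction other than $1_p$. The original proof fails at its last step, where the scalar result is applied to linear combinations that the assumptions do not control.

Next take $\epsilon_n=n^{-1/4}$. Now the assumptions hold at every $c$, and $\lambda_n=\sqrt n\to\infty$, but the conclusion still fails. So the condition on $\lambda_n/\|\Omega_n\|_F$ cannot be omitted either.

\subsection{Dependency Graphs}

\subsubsection{Environment}
Suppose that the observations are the vertices of a graph, and that any two disjoint groups of observations with no edge between them are independent. Let $N_j$ consist of $j$ and its neighbors. Assume that $|N_j|\le D_n$, that $\E\|Z_j\|^4$ is uniformly bounded, and that $\var(S^n)$ is nonsingular.

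\subsubsection{Application of Corollary \ref{cor}}
Take $\A_{(j,d)}=N_j\times\{1,\dots,p\}$. Then $\Omega_n=\var(S^n)$ and the sum in (iii) is zero. By H\"older's inequality, the sum in (i) is $O(nD_n^2)$. The matrix $\mathbf T=\sum_j\sum_{k\in N_j}Z_jZ_k^\top$ is a sum of at most $nD_n$ terms, each independent of every other term with at most $4D_n^2$ exceptions. So the left side of (ii) is $O(nD_n^3)$. Joint normality follows when
\[
nD_n^2=o(\lambda_n^{3/2})\qquad\text{and}\qquad nD_n^3=o(\lambda_n^2).
\]
These are the familiar scalar conditions \citep{Ross}, with the smallest eigenvalue in place of the variance.

\section{Discussion}\label{sec:discussion}

The proof spends one estimate on each assumption, and none of the three assumptions is redundant, even for $p=1$. To see this, let $\xi_1,\xi_2,\dots$ be independent uniform signs and let $B$ be as above. If $Z_j=\xi_1$ and $\A_j=\{1,\dots,n\}$, only Assumption~\ref{one} fails. If $Z_j=B\xi_j$ and $\A_j=\{j\}$, only Assumption~\ref{two} fails. If $Z_j=\xi_1$ and $\A_j=\{j\}$, only Assumption~\ref{three} fails. In none of these cases is $\Omega_n^{-1/2}S^n$ asymptotically normal.

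Scalar applications of the theorem are unaffected by our correction. In vector applications, the conditions should be checked for all weights, as in Theorem~\ref{clt}(b), or with the coordinates kept apart, as in Corollary~\ref{cor}. Adding the coordinates first can cancel a common shock that remains present in the joint distribution.

\appendix
\section{Proof of Theorem \ref{clt} and Corollary \ref{cor}}

We use L\'evy's continuity theorem in the following form: if random vectors $W_n\in\R^p$ satisfy $\E[e^{\ii u^\top W_n}]\to e^{-u^\top Vu/2}$ for every $u\in\R^p$, where $V$ is a covariance matrix, then $W_n\wkto\Nrm(0,V)$. All of the work is in the next lemma.

\begin{lem}\label{lem:key}
Inequality \eqref{eq:key} holds for every $n$ and every $c$ with $v:=c^\top\Omega_nc\ge0$.
\end{lem}

\begin{proof}
Put $W=c^\top S^n$ and let $0<t\le1$. Since $R_a=W-Y_a$ and $|e^{-\ii x}-1+\ii x|\le x^2/2$,
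\[
\Bigl|\E\bigl[U_a(1-\ii tY_a)e^{\ii tW}\bigr]-\E\bigl[U_ae^{\ii tR_a}\bigr]\Bigr|
\le\tfrac12t^2\,\E\bigl[|U_a|Y_a^2\bigr].
\]
Since $\E[U_a]=0$ and $|e^{\ii x}-1|\le|x|$,
\[
\Bigl|\E\bigl[U_ae^{\ii tR_a}\bigr]\Bigr|
=\Bigl|\E\bigl[(e^{\ii tR_a}-1)\,\E[U_a\mid R_a]\bigr]\Bigr|
\le t\,\E\bigl|R_a\,\E[U_a\mid R_a]\bigr|.
\]
Adding these bounds and summing over $a$ gives $\bigl|\E[(W-\ii tT)e^{\ii tW}]\bigr|\le\frac12t^2\Delta_1+t\Delta_3$. By \eqref{eq:basic} and Cauchy--Schwarz, $\E|T-v|\le\Delta_2^{1/2}$. As $W$ is integrable, $\varphi(t)=\E[e^{\ii tW}]$ is continuously differentiable, and we obtain
\[
|\varphi'(t)+tv\varphi(t)|
=\Bigl|\E\bigl[(W-\ii tv)e^{\ii tW}\bigr]\Bigr|
\le\tfrac12t^2\Delta_1+t\Delta_2^{1/2}+t\Delta_3 .
\]
Finally, differentiating $e^{v(t^2-1)/2}\varphi(t)$ shows that
\[
\bigl|\varphi(1)-e^{-v/2}\bigr|
=\left|\int_0^1e^{v(t^2-1)/2}\bigl(\varphi'(t)+tv\varphi(t)\bigr)\,dt\right|
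\le\tfrac16\Delta_1+\tfrac12\Delta_2^{1/2}+\tfrac12\Delta_3 ,
\]
because the exponential factor is at most $1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{clt}}]
(a) Fix a real $u\ne0$ and, for large $n$, apply Lemma~\ref{lem:key} to the weights $uc/(c^\top\Omega_nc)^{1/2}$. Then $v=u^2$, and the right side of \eqref{eq:key} tends to zero by \eqref{eq:hom} and the hypotheses. L\'evy's theorem gives the claim. This completes the proof for $p=1$.

(b) Put $s_n=\|\Omega_n\|_F^{1/2}$ and $V_n=(\Omega_n+\Omega_n^\top)/(2s_n^2)$. For large $n$, the eigenvalues of $V_n$ lie in a fixed interval $[\kappa,1]$ with $\kappa>0$. So every subsequence has a further subsequence along which $V_n$ tends to a positive definite matrix $V$. Along it, Lemma~\ref{lem:key} with weights $c/s_n$, together with \eqref{eq:hom}, gives
\[
\E\bigl[e^{\ii c^\top S^n/s_n}\bigr]\to e^{-c^\top Vc/2}\qquad\text{for every }c\in\R^p .
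\]
Hence $S^n/s_n\wkto\Nrm(0,V)$, and by Slutsky's theorem $\Omega_n^{-1/2}S^n=V_n^{-1/2}S^n/s_n\wkto\Nrm(0,I_{p\times p})$. This limit does not depend on the subsequence, so the whole sequence converges.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
For any $c$ we have $|U_a|\le\|c\|\,|Z_a|$, $Y_a=c^\top\mathbf Y_a$, $R_a=c^\top\mathbf R_a$ and $T=c^\top\mathbf Tc$. Since $R_a$ is a function of $\mathbf R_a$, the conditional Jensen inequality gives
\[
\E\bigl|R_a\,\E[U_a\mid R_a]\bigr|\le\E\bigl|R_a\,\E[U_a\mid\mathbf R_a]\bigr|.
\]
So $\Delta_1(c)$, $\Delta_2(c)$ and $\Delta_3(c)$ are at most $\|c\|^3$, $\|c\|^4$ and $\|c\|^2$ times the left sides of (i), (ii) and (iii), respectively. Fix $u\in\R^p$ and take $c=\Omega_n^{-1/2}u$. Then $\|c\|\le\|u\|\lambda_n^{-1/2}$ and $c^\top\Omega_nc=\|u\|^2$. The right side of \eqref{eq:key} tends to zero, and L\'evy's theorem applies.
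\end{proof}

\begin{remark}
Theorem~\ref{clt}(b) does not depend on our convention for a nonsymmetric $\Omega_n$. Let $\Sigma_n=\var(S^n)$. For every $c$ and $d$,
\[
\bigl|c_d\,\bigl((\Sigma_n-\Omega_n)c\bigr)_d\bigr|
=\Bigl|\sum_j\E\bigl[U_{(j,d)}R_{(j,d)}\bigr]\Bigr|\le\Delta_3(c)=o(s_n^2).
\]
Letting $c$ run through a basis of vectors with no zero entry gives $\Sigma_n-\Omega_n=o(s_n^2)$. As $\Sigma_n$ is symmetric, both $\Sigma_n/s_n^2$ and $\Omega_n/s_n^2$ tend to $V$ along the subsequence in the proof. The principal square root is defined and continuous near $V$. One may therefore normalize by $\Sigma_n^{-1/2}$, or by the inverse of the principal square root of $\Omega_n$, and obtain the same limit.
\end{remark}

\end{document}
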